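# Sharp degree dependence of multigrid solvers with piecewise smoothers for multi-patch Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for Isogeometric Analysis should converge at a rate that is independent of the spline degree $p$. For multi-patch domains, Takacs has proposed multigrid solvers whose smoother treats patch interiors, faces, edges and vertices separately. His theory requires a number of smoothing steps that grows at least linearly in $p$, which has been considered too pessimistic. We prove that linear growth is necessary, even if up to $e^{cp}$ Gauss-Seidel sweeps are added. We consider two and three dimensions and uniform grids with at least $32p$ elements per patch and direction.

We also give matching upper bounds. In the conforming case, the V-cycle with $\nu$ smoothing steps and $m\le\sqrt p$ layers of B-splines in the interface blocks has a condition number of exact order $1+p/(\nu m^2)$. This assumes full elliptic regularity and at least $p$ elements per direction on all smoothed levels. For interior penalty coupling and $\nu=m=1$, the two-grid condition number has order $p$ in two dimensions. In three dimensions, it is at most of order $p\log p$, and this order is attained on suitable non-matching grids.

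## 1. Introduction

Isogeometric Analysis (IgA), see [12], discretizes boundary value problems with splines. If splines of maximum smoothness are used, raising the degree $p$ adds only few unknowns. To benefit from this, one needs linear solvers that do not slow down as $p$ grows.

For one patch, the subspace corrected mass smoother of Hofreither and Takacs [11] yields such a solver. Takacs extended it to conforming multi-patch discretizations in [15]. He splits the unknowns according to *pieces*, that is, patch interiors, edges and vertices, and combines the local smoothers additively. In [17], he extended this approach to the symmetric interior penalty discontinuous Galerkin (SIPG) method. There, he also proposed a *hybrid smoother*, which adds a Gauss-Seidel sweep. Three-dimensional problems are treated experimentally in [10, 17].

The convergence theorems [17, Theorems 3 and 4] concern the W-cycle in two dimensions. On the finest grid, they require order $p$ smoothing steps in the conforming case and order $p(\log p)^4$ steps in the SIPG case. In the experiments, one step is enough, so the dependence on $p$ is judged to be too pessimistic, cf. [17, Section 5 and Remark 1]. To our knowledge, this has been neither proved nor disproved.

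In the present paper, we show that the factor $p$ belongs to the method. One interface suffices to destroy the robustness, for any stable choice of the local smoothers, and the hybrid smoother does not restore it. We then determine what can be improved.

- In the conforming case, the method becomes robust if the interface blocks are enlarged. The number of layers of B-splines needed for this has exact order $\sqrt p$.
- For the SIPG two-grid method, no logarithm is needed in two dimensions. In three dimensions, one logarithm is sufficient and, in general, necessary.

Our estimates resemble the bound $1+H/\delta$ for Schwarz methods with small overlap [9], whose sharpness is due to Brenner [5]. Overlapping Schwarz methods for IgA are analyzed in [1], and Schwarz smoothers with degree-dependent blocks are studied in [13]. For the two-dimensional conforming case, [15] also contains a different modification of the smoother, which has provably optimal complexity. Our main tool is a norm equivalence, uniform in $p$, between combinations of the first $O(\sqrt p)$ B-splines and exponential sums.

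We introduce the discretizations in Section 2 and the solvers in Section 3. Section 4 contains the general lower bound. Overlapping pieces are discussed in Section 5 and the SIPG case in Section 6. Conclusions follow in Section 7. All proofs are collected in the Appendix.

## 2. Model problem and its discretizations

We consider the Poisson problem with homogeneous Dirichlet conditions on a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The domain consists of $K\ge2$ non-overlapping patches $\Omega_k=G_k((0,1)^d)$. A *piece* of $\Omega_k$ is a set
$$T=G_k(T_1\times\dots\times T_d),\qquad T_i\in\big\{\{0\},(0,1),\{1\}\big\}.$$
Pieces of dimension $d-1$ are called *sides*. A side that is shared by two patches is an *interface*, and $\Gamma$ is the union of the interfaces.

**Assumption 1.** Each $G_k$ is injective on $[0,1]^d$, and the first and second derivatives of $G_k$ and $G_k^{-1}$ are uniformly bounded. The closures of two patches are disjoint or meet in the closure of a common piece. There, the parameterizations agree up to a symmetry of the cube. The number of patches at a vertex is uniformly bounded.

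Let $S_{p,h}$ be the space of $C^{p-1}$ splines of degree $p$ on the uniform grid of size $h$ on $(0,1)$. Its B-spline basis for the open knot vector is $B_1,\dots,B_N$. On level $\ell=0,\dots,L$, where $L\ge1$, patch $\Omega_k$ carries the $d$-fold tensor product of $S_{p_k,\,2^{L-\ell}\eta_k}$, mapped by $G_k$. So $\eta_k$ is its finest grid size. We put $h:=\max_k\eta_k$ and $h_\ell:=2^{L-\ell}h$.

**Assumption 2.** We have $2\le p\le p_k\le 2p$ and $h\le 1/(32p)$. The ratios $h/\eta_k$ are uniformly bounded.

In the *SIPG case*, $V_\ell$ consists of all patchwise splines that vanish on the sides contained in $\partial\Omega$. With the usual jump $[\![\cdot]\!]$ and average $\{\cdot\}$, the bilinear form is
$$(u,v)_A:=\sum_k(\nabla u,\nabla v)_{L_2(\Omega_k)}-\int_\Gamma\big([\![u]\!]\{\partial_nv\}+[\![v]\!]\{\partial_nu\}\big)+\frac{\sigma p^2}{h}\int_\Gamma[\![u]\!][\![v]\!].$$
As in [17], this form is used on all levels. In the *conforming case*, we have $p_k=p$ and $\eta_k=h$, and $V_\ell$ contains only the continuous functions. The interface terms then vanish.

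The constants $c,C>0$ may depend on the bounds in our assumptions and on $\sigma$. They are independent of the degrees, the grid sizes, $K$, $L$, and the parameters $m,\nu_\ell,\gamma_\ell$ below. The notation $a\lesssim b$ means $a\le Cb$, and $a\eqsim b$ means $a\lesssim b\lesssim a$. Sobolev seminorms are taken patchwise. We fix $\sigma$ so large that
$$\|v\|_A^2\eqsim|v|_{H^1}^2+p^2h^{-1}\|[\![v]\!]\|_{L_2(\Gamma)}^2\qquad\text{for all }v\in V_L.\tag{1}$$
This is possible by the trace inequality for polynomials, cf. [16, Theorem 8].

## 3. Multigrid solvers with piecewise smoothers

Let $m$ be an integer with $1\le m\le\sqrt p$. In each univariate spline space, define
$$E^{\{0\}}:=\operatorname{span}\{B_i\}_{i\le m},\qquad E^{(0,1)}:=\operatorname{span}\{B_i\}_{1<i<N},\qquad E^{\{1\}}:=\operatorname{span}\{B_i\}_{i>N-m}.$$
For a piece $T$, which may lie on $\partial\Omega$, let $V_{\ell,T}$ consist of all $v\in V_\ell$ with the following properties. If $T=G_k(T_1\times\dots\times T_d)$, then $v\circ G_k\in E^{T_1}\otimes\dots\otimes E^{T_d}$. On all patches of which $T$ is not a piece, $v$ vanishes. For $m=1$, this is the splitting used in [10, 15, 17]. For $m>1$, the spaces overlap.

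A local smoother is a scalar product $(\cdot,\cdot)_{L_{\ell,T}}$ on $V_{\ell,T}$. It defines $R_{\ell,T}:V_\ell\to V_{\ell,T}$ by
$$(R_{\ell,T}v,w)_{L_{\ell,T}}=(v,w)_A\qquad\text{for all }w\in V_{\ell,T}.$$
With a damping parameter $\tau>0$, one smoothing step multiplies the error by $I-R_\ell$, where $R_\ell:=\tau\sum_TR_{\ell,T}$. Adjoints and operator inequalities refer to $(\cdot,\cdot)_A$. We always assume that smoothing does not increase the error, that is,
$$R_\ell\le 2I\qquad\text{for }\ell=1,\dots,L.\tag{2}$$
The lower bounds use nothing else about the smoother. For the upper bounds, we need the following condition.

**Assumption 3.** We have $R_\ell\le I$, $\tau\gtrsim1$ and
$$\|w\|_A^2\lesssim\|w\|_{L_{\ell,T}}^2\lesssim\|w\|_A^2+h_\ell^{-2}\|w\|_{L_2(\Omega)}^2\qquad\text{for all }w\in V_{\ell,T}.$$

The displayed condition is trivial for direct local solvers. It is also the property of the subspace corrected mass smoother on which the analysis in [11, 15] rests. Each $V_{\ell,T}$ is $A$-orthogonal to all but boundedly many of the others, so a small fixed $\tau$ gives $R_\ell\le I$.

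Let $P_\ell$ be the $A$-orthogonal projector onto $V_\ell$. Let $Z_\ell$ be the error propagator of $\gamma_\ell\ge0$ Gauss-Seidel sweeps in the B-spline basis, in any ordering. The multigrid error propagator is given by $W_0:=0$ and
$$W_\ell:=Z_\ell^*(I-R_\ell)^{\nu_\ell}\big(I-P_{\ell-1}+W_{\ell-1}^\mu P_{\ell-1}\big)(I-R_\ell)^{\nu_\ell}Z_\ell,\tag{3}$$
where $\nu_\ell\ge1$. The V-cycle has $\mu=1$, the W-cycle has $\mu=2$, and the *two-grid method* is the case $L=1$. The plain smoother of [17] has $\gamma_\ell=0$ and the hybrid smoother has $\gamma_\ell=1$. We write $\nu:=\nu_L$ and $\gamma:=\gamma_L$.

By induction, $W_\ell$ is singular and $0\le W_\ell\le I$. Thus, the convergence rate $q:=\|W_L\|_A$ and the condition number $\kappa$ of the preconditioned operator $I-W_L$ are related by
$$\kappa=(1-q)^{-1}.$$

## 4. A lower bound for the plain and the hybrid smoother

**Theorem 4.** *Let Assumptions 1 and 2 and condition (2) hold. Consider the conforming or the SIPG discretization and any of the cycles (3). There is a subspace $U\subset V_L$ with $\dim U\ge(64h)^{1-d}$ such that*
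$$(W_Lu,u)_A\ge\Big(1-C\,\frac{\nu m^2}{p}-C\gamma e^{-cp}\Big)\|u\|_A^2\qquad\text{for all }u\in U.$$
*In particular, $q$ is at least the expression in brackets.*

So, a rate that stays away from one requires $\nu m^2\gtrsim p$ or exponentially many Gauss-Seidel sweeps. For $m=1$, this shows that the factor $p$ in [17, Theorems 3 and 4] cannot be replaced by $o(p)$. Exact solvers on the patch interiors and additional work on the coarser levels do not change this.

**Remark 1.** The number of slow modes is proportional to the number of unknowns on an interface. Therefore, a low-rank enrichment of the coarse space does not help either. If fewer than $\dim U$ functions are added to the coarse space of the two-grid method, some $u\in U\setminus\{0\}$ is $A$-orthogonal to them, and the proof applies to this $u$.

**Remark 2.** The theorem concerns large $p$ and the worst initial error. It does not contradict the experiments in [17], which use $p\le8$ and smooth data. We do not claim a lower bound for conjugate gradient iteration counts.

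## 5. Multigrid with overlapping pieces

In the conforming case, the dependence on $p$, $\nu$ and $m$ in Theorem 4 is sharp. *Full elliptic regularity* means that the solution of the Poisson problem satisfies $\|u\|_{H^2(\Omega)}\lesssim\|f\|_{L_2(\Omega)}$.

**Theorem 5.** *Let Assumptions 1–3 hold and consider the conforming discretization with arbitrary $\gamma_\ell\ge 0$.*

*(a) The two-grid method satisfies $\kappa\lesssim p/m^2$.*

*(b) Assume also full elliptic regularity, $ph_1\le1$, and $\nu_\ell=\nu$ on all levels. Then the V-cycle and the W-cycle satisfy $\kappa\le1+Cp/(\nu m^2)$.*

Since $e^{-cp}\lesssim1/p$ and $\kappa\ge1$, the two theorems yield the following statement.

**Corollary 6.** *Under the assumptions of Theorem 5 (b), the plain and the hybrid smoother both give*
$$\kappa\eqsim1+\frac{p}{\nu m^2}.$$

With one smoothing step, the V-cycle is thus robust precisely if $m$ is of order $\sqrt p$. The first $m$ B-splines have a joint support of length $mh$, so the supports suggest a generous overlap already for $m=1$. The relevant length is instead the Greville point of $B_{m+1}$, which is $\delta=m(m+1)h/(2p)$. For $\nu=1$, the corollary reads $\kappa\eqsim1+h/\delta$.

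**Remark 3.** Let $n=1/h$. A block that belongs to a piece of dimension $j\in\{1,\dots,d-1\}$ has $O(m^{d-j}n^j)$ unknowns and bandwidth $O(m^{d-j}pn^{j-1})$. A vertex block has $O(m^d)$ unknowns. Once these blocks are factorized, solving with them costs $O(n^dp^d)$ per patch for all $m\le\sqrt p$. This is the cost of one multiplication with the stiffness matrix.

## 6. Two-grid solvers for the SIPG discretization

We return to $m=1$. If the grids do not match, the functions in a vertex block, or in an edge block in three dimensions, generally have jumps. The penalty then makes corrections from these blocks very small. In two dimensions, the coarse grid compensates for this, since it can take over all vertex values. In three dimensions, it cannot take over oscillations along an edge.

**Theorem 7.** *Let Assumptions 1 and 2 and condition (2) hold. Consider the SIPG discretization with $m=1$.*

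*(a) Under Assumption 3, the two-grid method satisfies $\kappa\lesssim p$ for $d=2$ and $\kappa\lesssim p\log p$ for $d=3$.*

*(b) Let $d=3$. Suppose that some interface has an edge $e\subset\Omega$ and that its patches $\Omega_k$ and $\Omega_l$ satisfy $p_k/\eta_k\ge\frac54\,p_l/\eta_l$. Then each of the cycles (3) satisfies*
$$q\ge1-\frac{C\nu}{p\log p}-C\gamma e^{-cp}.$$

The ratio condition in (b) holds if $S_{p,\eta}$ meets $S_{p,2\eta}$ or $S_{p+1,2\eta}$. These are the spaces in the non-matching experiments of [17].

For $\nu=1$ and $\gamma\le1$, and under Assumption 3, Theorems 4 and 7 determine the two-grid condition number. It has exact order $p$ for $d=2$, and exact order $p\log p$ in the situation of (b). In the latter situation, even $O(p)$ smoothing steps do not give a robust method. No elliptic regularity is needed, so the L-shaped domain and the Fichera corner are covered.

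## 7. Conclusions and outlook

The multigrid solvers of [15, 17] are not robust in the spline degree, with or without a Gauss-Seidel sweep. In the conforming case, the known linear bound is sharp, and order $\sqrt p$ layers of overlap are needed to remove it. For the SIPG two-grid method with one smoothing step, the worst-case order is $p$ in two dimensions and $p\log p$ in three dimensions.

Our upper bounds for the SIPG case concern two grids and $m=1$ only. We have not studied the level-dependent factors in [17, Theorem 4]. We also leave open whether order $\sqrt p$ layers suffice on non-matching grids.

## Appendix

We first prove some auxiliary results and then Theorems 4, 5 and 7.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$ norm and scalar product, $x_+:=\max\{x,0\}$, and
$$\|v\|_h^2:=|v|_{H^1}^2+h^{-2}\|v\|^2.$$
We identify $v|_{\Omega_k}$ with its pull-back $v_k$. By Assumption 1, this changes norms only by constant factors. We often use that the norm of a tensor product of Hilbert space operators is the product of their norms.

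Let $a_1,\dots,a_n>0$ be distinct. The functions $e_j$ with the Laplace transforms
$$\frac{\sqrt{2a_j}}{s+a_j}\prod_{i<j}\frac{s-a_i}{s+a_i}$$
form an orthonormal basis of $\operatorname{span}\{e^{-a_jx}\}\subset L_2(0,\infty)$. This is the classical Malmquist, or Müntz–Legendre, system, cf. [2]. We have $e_j(0)^2=2a_j$ and $(\int_0^\infty e_j)^2=2/a_j$, and only $e_n$ contains $e^{-a_nx}$. Since the numbering is arbitrary, every $f=\sum_jc_je^{-a_jx}$ satisfies
$$f(0)^2\le2\sum_ja_j\,\|f\|^2,\qquad\Big(\int_0^\infty f\Big)^2\le2\sum_j\frac1{a_j}\,\|f\|^2,\qquad|c_j|\le\sqrt{2a_j}\prod_{i\ne j}\frac{a_i+a_j}{|a_i-a_j|}\,\|f\|.\tag{4}$$

In Lemmas 8–12, $p\ge2$ and $h$ denote any degree and grid size with $ph\le1$, and $1\le m\le\sqrt p$. The space $E^{\{0\}}$ is then spanned by $(1-x/(jh))_+^p$, $j=1,\dots,m$. The first lemma compares such functions with exponentials.

**Lemma 8.** *For $0<t_1<\dots<t_n$, let*
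$$w(x)=\sum_jc_j(1-x/t_j)_+^p,\qquad\widetilde w(x):=\sum_jc_je^{-px/t_j}\qquad(x\ge0).$$
*Then $\|\widetilde w\|\lesssim\|w\|$ and $\|\widetilde w'\|\lesssim\|w'\|$. If $t_j=jh$ and $n\le1+\sqrt p/6$, both converse estimates hold as well.*

*Proof.* We prove the statements on $\|w\|$ for all $p\ge1$, the converse one for $n\le2+\sqrt p/6$. The statements on the derivatives then follow by using degree $p-1$, because the exponential sum associated with $w'$ is $\widetilde w'((p-1)x/p)$.

Put $s=\frac12+\mathrm iy$ and $D(y):=\sum_jc_j(t_j/p)^s$. The Mellin transforms of $w$ and $\widetilde w$ at $s$ are
$$D(y)\,\frac{p^s\,p!}{s(s+1)\cdots(s+p)}\qquad\text{and}\qquad D(y)\,\Gamma(s).$$
Define $\omega_p(y):=\prod_{j=0}^p\big(1+y^2/(j+\frac12)^2\big)^{-1}$, so that $|\Gamma(s)|^2=\pi/\cosh(\pi y)=\pi\omega_\infty(y)$. Plancherel's theorem gives
$$2\pi\|w\|^2=\beta_p^2\int_{\mathbb R}|D|^2\omega_p,\qquad2\pi\|\widetilde w\|^2=\pi\int_{\mathbb R}|D|^2\omega_\infty,$$
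where $\beta_p=\int_0^px^{-1/2}(1-x/p)^p\,dx\in[\frac43,\sqrt\pi]$. Since $\omega_\infty\le\omega_p$, we obtain $\|\widetilde w\|\lesssim\|w\|$.

For $|y|\le\sqrt p$, we have $\omega_p/\omega_\infty\le\exp(y^2/p)\le e$. For $|y|>\sqrt p$, the factors with $j\le\sqrt p-\frac12$ give $\omega_p(y)\le2^{-\sqrt p}y^{-2}$. If $t_j=jh$, the last estimate in (4) yields
$$|D(y)|\le\sqrt2\sum_{j=1}^n\prod_{i\ne j}\frac{i+j}{|i-j|}\,\|\widetilde w\|=\frac1{\sqrt2}\sum_{j=1}^n\binom{n+j}{j}\binom nj\|\widetilde w\|\le8^n\|\widetilde w\|.$$
Hence $\|w\|^2\lesssim(1+2^{6n-\sqrt p})\|\widetilde w\|^2\lesssim\|\widetilde w\|^2$. $\square$

**Lemma 9.** *With $\Lambda:=h^{-1}p\log p$, we have*
$$w(0)^2\lesssim\frac{m^2h}{p}\|w'\|^2\quad\text{for }w\in E^{\{0\}},\qquad u(0)^2\lesssim\min\big\{\|u\|\,\|u\|_h,\ \Lambda\|u\|^2\big\}\quad\text{for }u\in S_{p,h}.$$

*Proof.* We have $w(0)=\widetilde w(0)=-\int_0^\infty\widetilde w'$. So the first estimate follows from (4) with $a_j=p/(jh)$ and from Lemma 8. The bound by $\|u\|\|u\|_h$ follows from $u(0)^2\le\|u\|^2+2\|u\|\|u'\|$.

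On $[0,ph]$, the spline $u$ is a polynomial plus a combination of the functions $(jh-x)_+^p$ with $j<p$. Take as knots $t_j$ the points $h,\dots,(p-1)h$ and $ph,ph+\varepsilon,\dots,ph+p\varepsilon$. As $\varepsilon\to0$, the divided differences of $t\mapsto(t-x)_+^p$ at the latter points converge boundedly to nonzero multiples of $(ph-x)_+^i$, $i=0,\dots,p$. Thus $u\,1_{[0,ph]}$ is a limit, in $L_2$ and at $x=0$, of functions $w$ as in Lemma 8. For these, (4) and Lemma 8 give $w(0)^2\lesssim\sum_j(p/t_j)\|w\|^2\lesssim\Lambda\|w\|^2$. $\square$

Next, we construct boundary layers of different widths in $E^{\{0\}}$.

**Lemma 10.** *Let $m\le1+\sqrt p/6$ and $\lambda_j:=2^jp/(m^2h)$. Let $J$ be the smallest positive integer with $\lambda_J\ge\frac ph\sum_{i\le m}\frac1i$. There are $w_0,\dots,w_J\in E^{\{0\}}$ with $w_j(0)=1$ such that, for all real $c_j$,*
$$\Big\|\sum_jc_jw_j\Big\|^2\lesssim\sum_j\frac{c_j^2}{\lambda_j},\qquad\Big\|\sum_jc_jw_j'\Big\|^2\lesssim\sum_j\lambda_jc_j^2.$$

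*Proof.* For distinct $b_1,\dots,b_n>0$ with sum $b$, define
$$\Psi(z):=\frac1{2bz}\Big(1-\prod_i\frac{1-b_iz}{1+b_iz}\Big)=\sum_i\frac{b_i}b\,\frac1{1+b_iz}\prod_{l<i}\frac{1-b_lz}{1+b_lz}.$$
We have $\Psi(0)=1$ and $\Psi(\infty)=0$. For imaginary $z$, the right-hand side is a convex combination of products. In each product, the factor with index $l$ has modulus at most one and distance at most $2b_l|z|$ from one. The two representations therefore give
$$|\Psi(z)|\le\min\{1,|bz|^{-1}\},\qquad|1-\Psi(z)|\le2\min\{1,|bz|\}.$$

Let $a_i=p/(ih)$ and $1\le n\le m$. We use the two choices

- $b_i=1/a_i$, $\ \lambda=1/b$, $\ Y(s)=1-\Psi(s)$;
- $b_i=a_i$, $\ \lambda=b$, $\ Y(s)=\Psi(1/s)$.

In both cases, $Y$ is rational with simple poles among the $-a_i$, and $Y(0)=0$, $Y(\infty)=1$. So $Y(s)/s$ is the Laplace transform of $\widetilde w$ for some $w\in E^{\{0\}}$ with $w(0)=1$. The transform of $\widetilde w'$ is $Y-1$. On the imaginary axis,
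$$|Y(s)/s|+\lambda^{-1}|Y(s)-1|\lesssim(\lambda+|s|)^{-1}.$$

The available values of $\lambda$ run from $2p/(m(m+1)h)\le2\lambda_0$ to $\sum_{i\le m}a_i\ge\lambda_J/2$. Neighboring values differ by a factor of at most $3$. So we can choose $w_j$ with $\lambda\eqsim\lambda_j$. Finally,
$$\int_{\mathbb R}\frac{dy}{(\lambda_i+|y|)(\lambda_j+|y|)}\lesssim\frac{(1+|i-j|)\,2^{-|i-j|/2}}{\sqrt{\lambda_i\lambda_j}}.$$
Plancherel's theorem and Schur's test give both estimates for the $\widetilde w_j$. Lemma 8 transfers them to the $w_j$. $\square$

The next two proofs group eigenfunctions dyadically, as in [17, Lemma 6]. Let $(\phi_i)$ be an $L_2$-orthonormal basis of $S_{p,h}$ that is also orthogonal for $\|\cdot\|_h$, and put $\theta_i:=\|\phi_i\|_h\ge1/h$. The tensor products of the $\phi_i$ are orthogonal for both norms, and
$$\|\phi_{i_1}\otimes\dots\otimes\phi_{i_d}\|_h\ge\max_l\theta_{i_l}.\tag{5}$$

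**Lemma 11.** *There are linear maps $\mathcal E^t:S_{p,h}\to E^t$, $t\in\{\{0\},(0,1),\{1\}\}$, that sum to the identity, such that $\mathcal E^{\{1\}}$ is the mirror image of $\mathcal E^{\{0\}}$ and*
$$\|(\mathcal E^{T_1}\otimes\dots\otimes\mathcal E^{T_d})z\|_h^2\lesssim\frac p{m^2}\|z\|_h^2\qquad\text{for all }z\in S_{p,h}^{\otimes d}\text{ and all }T_1,\dots,T_d.$$

*Proof.* After replacing $m$ by $\lceil m/6\rceil$, we may use Lemma 10. Put $\xi:=1/\lambda_0=m^2h/p\le h$ and $\rho:=1+\log(p/m^2)$. Since $\sum_{i\le m}1/i\ge\max\{1,\log m\}$, we have $\Lambda/\lambda_J\le2\rho$.

Split $u=u_0+\dots+u_J$ in the basis $(\phi_i)$. Here, $u_0$ collects the indices with $\theta_i\le\lambda_0$, the function $u_j$ for $0<j<J$ collects those with $\lambda_{j-1}<\theta_i\le\lambda_j$, and $u_J$ collects the rest. Define
$$\mathcal E^{\{0\}}u:=\sum_{j=0}^Ju_j(0)\,w_j.$$
This determines the other two maps. Lemma 9 gives

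- $u_j(0)^2\lesssim\lambda_j\|u_j\|^2$ for $j<J$,
- $u_J(0)^2\lesssim\rho\lambda_J\|u_J\|^2$,
- $\lambda_ju_j(0)^2\lesssim\|u_j\|_h^2$ for $j\ge1$.

Let $S^-:=\operatorname{span}\{\phi_i:\theta_i\le\lambda_0\}$. By Lemmas 9 and 10, the map $\mathcal E=\mathcal E^{\{0\}}$ satisfies
$$\|\mathcal Eu\|^2\lesssim\|u\|^2,\qquad\|(\mathcal Eu)'\|^2\lesssim\xi^{-1}\|u\|\|u\|_h\le\frac h\xi\|u\|_h^2\qquad(u\in S^-),\tag{6}$$
$$\|\mathcal Eu\|^2\lesssim\rho\|u\|^2,\qquad\|(\mathcal Eu)'\|^2\lesssim\|u'\|^2+\xi^{-2}\|u\|^2\qquad(u\in S_{p,h}).\tag{7}$$
The identity satisfies these estimates, and $S^-$ is invariant under reflection. So they hold for all three maps.

Now let $\mathcal E$ denote the tensor product. Write $z=z^-+z^+$, where $z^-$ is the $L_2$ projection onto $(S^-)^{\otimes d}$. This splitting is also orthogonal for $\|\cdot\|_h$. From (6), we get $\|\mathcal Ez^-\|_h^2\lesssim(h/\xi)\|z^-\|_h^2$. From (5), we get $\|z^+\|\le\xi\|z^+\|_h$, so (7) gives
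$$\|\mathcal Ez^+\|_h^2\lesssim\rho^d\big(|z^+|_{H^1}^2+\xi^{-2}\|z^+\|^2\big)\lesssim\rho^d\|z^+\|_h^2.$$
The result follows from $\rho^d\lesssim p/m^2=h/\xi$. $\square$

For $d=2$, the next lemma is a version of the usual discrete Sobolev inequality.

**Lemma 12.** *Every $z\in S_{p,h}^{\otimes d}$ satisfies $z(0)^2\lesssim\log p\,\|z\|_h^2$ if $d=2$, and $z(0)^2\lesssim\Lambda\|z\|_h^2$ if $d=3$.*

*Proof.* Lemma 9 implies $\sum_{\theta_i\le\lambda}\phi_i(0)^2\lesssim\min\{\lambda,\Lambda\}$. Expand $z$ in the tensor basis, apply the Cauchy-Schwarz inequality and (5), and group the terms according to $\max_l\theta_{i_l}$. This gives
$$z(0)^2\lesssim\|z\|_h^2\sum_{j\ge0}(2^j/h)^{-2}\min\{2^j/h,\Lambda\}^d.$$
The sum is $\lesssim1+\log(\Lambda h)\lesssim\log p$ for $d=2$, and $\lesssim\Lambda$ for $d=3$. $\square$

From now on, $p$ and $h$ are as in Section 2. We use the following result of Sande, Manni and Speleers [14, Theorem 1]: the $L_2$ projection of $u\in H^r(0,1)$ onto $S_{n,\eta}$ has error at most $(\eta/\pi)^r\|u^{(r)}\|$ if $r\le n+1$.

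The *Ritz projector* onto $S_{n,\eta}$ is $(\Pi u)(x):=u(0)+\int_0^xQu'$, where $Q$ is the $L_2$ projector onto $S_{n-1,\eta}$. It preserves both end values, commutes with reflection, and satisfies $\|(\Pi u)'\|\le\|u'\|$. The cited result and a duality argument give
$$\|u-\Pi u\|\le\frac\eta\pi\|(u-\Pi u)'\|\le\Big(\frac\eta\pi\Big)^r\|u^{(r)}\|\qquad(1\le r\le n).\tag{8}$$

The next lemma provides the loads that generate the slow modes. As for spline wavelets [7], we differentiate a function that vanishes at the coarse knots. The last estimate reflects the known exponential smallness of the B-spline symbol at high frequencies, cf. [8].

**Lemma 13.** *For each $k$, there is a space $X_k\subset H^p(0,1)$ with $\dim X_k\ge1/(64h)$ and the following properties. Every $g\in X_k$ vanishes on $[0,\eta_k]\cup[1-\eta_k,1]$, is $L_2$-orthogonal to $S_{p_k,2\eta_k}$, and satisfies*
$$\|g^{(r)}\|\le\Big(\frac{3\pi}{4\eta_k}\Big)^r\|g\|\quad(r\le p),\qquad\sum_i\frac{(g,B_i)^2}{\|B_i\|^2}\lesssim e^{-cp}\|g\|^2,$$
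*where the $B_i$ are the B-splines of $S_{p_k,\eta_k}$.*

*Proof.* Write $n=p_k$, $\eta=\eta_k$ and $J:=\lfloor1/(32\eta)\rfloor\ge p$. Let $t$ be a real trigonometric polynomial of degree at most $2J$ with $t^{(r)}(0)=0$ for $r=0,\dots,3p$. These polynomials form a space of dimension at least $4J-3p\ge J\ge1/(64h)$. Define
$$\Phi(x):=\sin(4J\vartheta)\,t(\vartheta),\qquad\vartheta:=\frac{\pi(x-8J\eta)}{8J\eta},\qquad\text{for }8J\eta<x<24J\eta,$$
and $\Phi:=0$ elsewhere. Then $\Phi\in H^{3p+1}(\mathbb R)$. Let $X_k$ consist of the functions $g:=\Phi^{(n+1)}$.

The function $\Phi$ vanishes at all multiples of $2\eta$. For $v\in S_{n,2\eta}$, the derivative $v^{(n)}$ is piecewise constant, so $(g,v)=\pm(\Phi',v^{(n)})=0$.

On its support, $\Phi$ is one period of a trigonometric polynomial with frequencies between $\pi/(4\eta)$ and $3\pi/(4\eta)$. Thus $t\mapsto g$ is injective. Parseval's identity gives the bound on $\|g^{(r)}\|$, and also $\|\Phi^{(n+1-r)}\|\le(4\eta/\pi)^r\|g\|$ for $r\le n+1$.

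Each $B_i$ that meets the support of $\Phi$ is a scaled cardinal B-spline, and so $\|B_i\|^2\ge\eta/(n+1)$. Let $r:=\lfloor p/40\rfloor$ and $\varsigma(y):=\sin(y/2)/(y/2)$. The elementary estimate $\varsigma(y)^2\le(1+y^2/12)^{-1}$ implies $y^2\varsigma(y)^{80}\le0.3$. Therefore,
$$\|B_i^{(r)}\|^2=\frac{\eta^{1-2r}}{2\pi}\int_{\mathbb R}y^{2r}\varsigma(y)^{2n+2}\,dy\le0.3^r\,\eta^{1-2r}.$$
We have $(g,B_i)=\pm(\Phi^{(n+1-r)},B_i^{(r)})$, and at most $n+1$ supports overlap. Since $0.3\cdot16/\pi^2<\frac12$, the sum in the lemma is at most $(n+1)^22^{-r}\|g\|^2$. $\square$

Functions of logarithmically small energy are a standard tool in substructuring theory, cf. [18]. We need a version that has small jumps on non-matching grids. We use the elementary estimate
$$|(1-y/n)_+^n-e^{-y}|\le y^2e^{-y}/n\qquad(y\ge0,\ n\ge1).\tag{9}$$

**Lemma 14.** *Let $p\ge64$. There are symmetric functions $\zeta_k\in S_{p_k,2\eta_k}^{\otimes2}$ with $\zeta_k(0,0)=1$ and $\zeta_k(1,\cdot)=0$ such that, for all $k$ and $l$,*
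$$\|\zeta_k\|_h^2+\frac{p^2}h\|\zeta_k(\cdot,0)-\zeta_l(\cdot,0)\|^2\lesssim\frac1{\log p},\qquad\|\zeta_k(\cdot,0)\|^2\lesssim h.$$

*Proof.* Let $M:=\lceil\frac12\log_2p\rceil$ and $\xi_j:=2^{-j}h$ for $j=1,\dots,M$. The point $t:=p_k\xi_j$ lies in $[\sqrt p\,h/2,\,ph]\subset[4h,1]$. Write $t=\vartheta t^-+(1-\vartheta)t^+$, where $\vartheta\in[0,1]$ and $t^\pm\in[t/2,2t]$ are neighboring knots of $S_{p_k,2\eta_k}$. Define
$$\chi_j(x):=\vartheta(1-x/t^-)_+^{p_k}+(1-\vartheta)(1-x/t^+)_+^{p_k}.$$
Then $\chi_j(0)=1$, $\chi_j(1)=0$ and $|\chi_j(x)|+\xi_j|\chi_j'(x)|\lesssim e^{-x/(4\xi_j)}$.

By (9), replacing the two powers by $e^{-p_kx/t^\pm}$ causes an error $\lesssim p^{-1}e^{-x/(4\xi_j)}$. The result is the linear interpolant of $s\mapsto e^{-p_kx/s}$, evaluated at $t$. Its interpolation error is $\lesssim(h/t)^2e^{-x/(4\xi_j)}$. Since $(h/t)^2\le4/p$, we obtain
$$|\chi_j(x)-e^{-x/\xi_j}|\lesssim p^{-1}e^{-x/(4\xi_j)}.\tag{10}$$

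Put $\zeta_k(x,y):=M^{-1}\sum_j\chi_j(x)\chi_j(y)$. Then
$$|\nabla\zeta_k|+h^{-1}|\zeta_k|\lesssim M^{-1}\sum_j\xi_j^{-1}e^{-(x+y)/(4\xi_j)}.$$
The $L_2$ product of the summands with indices $i$ and $j$ is at most $16\cdot2^{-|i-j|}$, so $\|\zeta_k\|_h^2\lesssim1/M$. From $\sum_j\xi_j^{1/2}\lesssim h^{1/2}$, we get $\|\zeta_k(\cdot,0)\|^2\lesssim h$. By (10), the trace $\zeta_k(\cdot,0)$ has $L_2$ distance $\lesssim h^{1/2}/(Mp)$ from $M^{-1}\sum_je^{-x/\xi_j}$, and the latter function does not depend on $k$. $\square$

We now give the approximation properties. The idea of mollifying before projecting is taken from [16]. For $d=2$, part (b) is [15, Theorem 3.7].

**Lemma 15.** *(a) In the conforming and in the SIPG case, every $v\in V_L$ admits $v^c\in V_{L-1}$ with $\|v-v^c\|_h+\|v-v^c\|_A\lesssim\|v\|_A$.*

*(b) In the conforming case, full elliptic regularity implies $\|v-P_{\ell-1}v\|\lesssim h_\ell\|v\|_A$ for all $v\in V_\ell$.*

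*Proof.* (a) Equip all patches with the uniform grid of size $2h$. Let $y$ be the continuous, piecewise multilinear function that vanishes on $\partial\Omega$ and whose value at each interior node is the mean of $v$ over one adjacent cell. The standard argument with the Poincaré and trace inequalities on the cells, cf. [6], gives
$$\|v-y\|_h^2\lesssim|v|_{H^1}^2+h^{-1}\|[\![v]\!]\|^2\lesssim\|v\|_A^2.$$

For $u\in H^1(0,1)$, let $\mathcal Mu$ be the linear interpolant of its end values plus the sine series of the remainder, truncated at the frequency $\pi/(4h)$. The operator $\mathcal M$ preserves end values and commutes with reflection. Moreover,
$$\|(\mathcal Mu)'\|\le\|u'\|,\qquad\|u-\mathcal Mu\|\lesssim h\|u'\|,\qquad\|(\mathcal Mu)^{(p)}\|\le\Big(\frac{\pi}{4h}\Big)^{p-1}\|u'\|.$$
Let $\mathcal N_k:=\Pi\mathcal M$, where $\Pi$ is the Ritz projector onto $S_{p_k,2\eta_k}$. By (8),
$$\|(\mathcal N_k-\mathcal M)u\|\lesssim2^{-p}h\|u'\|,\qquad\|(I-\mathcal N_k)u\|_h\lesssim\|u'\|.\tag{11}$$
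In particular, $\mathcal M$ and $\mathcal N_k$ are bounded for $\|\cdot\|_h$. Define $v^c_k:=\mathcal N_k^{\otimes d}y_k$. Its trace on a side $F$ is $\mathcal N_k^{\otimes(d-1)}(y|_F)$, so $v^c\in V_{L-1}$ in both cases.

We write $I-\mathcal N_k^{\otimes d}$ as a telescoping sum and use (11) and the inverse estimates for multilinear functions. This gives
$$\|y_k-v^c_k\|_h\lesssim\sum_{0\ne\alpha\in\{0,1\}^d}h^{|\alpha|-1}\|\partial^\alpha y_k\|\lesssim|y_k|_{H^1}.$$
In the same way, the trace of $v_k^c$ on $F$ has $L_2$ distance $\lesssim2^{-p}h^{1/2}|y_k|_{H^1}$ from $\mathcal M^{\otimes(d-1)}(y|_F)$. The latter function is the same for both adjacent patches. So $p^2h^{-1}\|[\![v^c]\!]\|^2\lesssim|y|_{H^1}^2$, and (1) finishes the proof of (a).

(b) By the Aubin-Nitsche argument, it suffices to approximate $u\in H^2(\Omega)\cap H_0^1(\Omega)$ from $V_{\ell-1}$ with an $H^1$ error $\lesssim h_\ell\|u\|_{H^2}$. Let $y$ be the multilinear nodal interpolant of $u$ on level $\ell-1$. On each patch, the Bramble-Hilbert lemma gives
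$$|u-y|_{H^1}\lesssim h_\ell|u|_{H^2},\qquad\|\partial^\alpha y\|\lesssim h_\ell^{2-|\alpha|}|u|_{H^2}\quad(\alpha\in\{0,1\}^d,\ |\alpha|\ge2).$$
With the Ritz projector of that level, the functions $\Pi^{\otimes d}y_k$ form an element of $V_{\ell-1}$. Let $Q$ act in $x_1$, and let $\Pi'=\Pi^{\otimes(d-1)}$ act in the other variables. Then
$$\partial_1(u-\Pi^{\otimes d}y)=(I-Q)\partial_1u+Q\,\partial_1(u-y)+Q(I-\Pi')\partial_1y.$$
The first two terms have norm $\lesssim h_\ell|u|_{H^2}$. By (8), the norm of the third term is $\lesssim\sum h_\ell^{|\alpha|-1}\|\partial^\alpha y\|\lesssim h_\ell|u|_{H^2}$, where the sum runs over $\alpha\in\{0,1\}^d$ with $|\alpha|\ge2$. The other derivatives are treated alike. $\square$

The last lemma reduces the lower bounds to the choice of a load.

**Lemma 16.** *Let $f$ be a linear functional on $V_L$ that vanishes on $V_{L-1}$, and define $u\in V_L$ by $(u,\cdot)_A=f$. With the B-spline basis $(\varphi_i)$ of $V_L$, put*
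$$\alpha:=\sum_T\ \sup_{w\in V_{L,T},\ \|w\|_A\le1}f(w)^2,\qquad\beta:=\sum_i\frac{f(\varphi_i)^2}{\|\varphi_i\|_A^2}.$$
*If (2) holds, then $(W_Lu,u)_A\ge\|u\|_A^2-4\nu\alpha-2\sqrt{\gamma\beta}\,\|u\|_A$.*

*Proof.* Let $P_T$ be the $A$-orthogonal projector onto $V_{L,T}$. We have $R_{L,T}=P_TR_{L,T}P_T$ and $0\le\tau R_{L,T}\le R_L\le2I$. Hence $\tau R_{L,T}\le2P_T$, and so $(R_Lu,u)_A\le2\alpha$.

Let $\widetilde W$ be the operator (3) for $\ell=L$ without the factors $Z_L^*$ and $Z_L$, and let $v:=(I-R_L)^\nu u$. Since $W_{L-1}\ge0$ and $P_{L-1}u=0$, we have
$$(\widetilde Wu,u)_A\ge\|v\|_A^2-\|P_{L-1}(v-u)\|_A^2\ge\|v\|_A^2-\|v-u\|_A^2=2(v,u)_A-\|u\|_A^2.$$
As $(1-t)^\nu\ge1-\nu t$ on $[0,2]$, this is at least $\|u\|_A^2-4\nu\alpha$.

The operator $Z_L$ is a product of factors $I-Q_j$. Here, $Q_j$ is the $A$-orthogonal projector onto one basis function, and each basis function occurs $\gamma$ times. The differences $r_j:=u-(I-Q_j)\cdots(I-Q_1)u$ satisfy $r_j=(I-Q_j)r_{j-1}+Q_ju$, which is an orthogonal sum. Therefore, $\|u-Z_Lu\|_A^2\le\sum_j\|Q_ju\|_A^2=\gamma\beta$. The claim follows from $W_L=Z_L^*\widetilde WZ_L$ and $0\le\widetilde W\le I$. $\square$

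We can now prove the theorems.

**Proof of Theorem 4.** Since $W_L\ge0$, the statement is trivial for bounded $p$. So we assume that $p$ is large.

Choose an interface. Number its two patches such that $\eta_1\ge\eta_2$. Choose coordinates $(x_1,x')$ in which it is given by $x_1=0$ on both patches, with the same $x'$. For $g\in X_1^{\otimes(d-1)}$, define
$$f(v):=\int_{(0,1)^{d-1}}g(x')\,v_1(0,x')\,dx'.$$
By Lemma 13, $f$ vanishes on $V_{L-1}$. Let $u$, $\alpha$ and $\beta$ be as in Lemma 16.

The functional $f$ vanishes on $V_{L,T}$ unless $T$ is one of the $3^{d-1}$ pieces of $\Omega_1$ with $T_1=\{0\}$. For these pieces and $w\in V_{L,T}$, Lemma 9 gives $\|w_1(0,\cdot)\|^2\lesssim m^2hp^{-1}\|\partial_1w_1\|^2$.

A basis function $\varphi$ with $f(\varphi)\ne0$ equals $B_1\otimes B_{i_2}\otimes\dots\otimes B_{i_d}$ on $\Omega_1$. Since $\|B_1'\|^2\ge1/h$, it satisfies $\|\varphi\|_A^2\gtrsim h^{-1}\prod_{l\ge2}\|B_{i_l}\|^2$. With (1) and Lemma 13, we conclude that
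$$\alpha\lesssim\frac{m^2}p\,h\|g\|^2,\qquad\beta\lesssim e^{-cp}\,h\|g\|^2.\tag{12}$$

It remains to bound $\|u\|_A$ from below. Let $\Pi_k$ be the Ritz projector onto $S_{p_k,\eta_k}$. If $\eta_k\le\eta_1$, then (8) and Lemma 13 give
$$\|\tilde g-\Pi_k\tilde g\|\le(3/4)^p\|\tilde g\|,\qquad\|(\Pi_k\tilde g)'\|\lesssim h^{-1}\|\tilde g\|\qquad(\tilde g\in X_1).\tag{13}$$
Define
$$v_k(x_1,x'):=\Big(1-\frac{x_1}{p_k\eta_k}\Big)_+^{p_k}\,\big(\Pi_k^{\otimes(d-1)}g\big)(x')\qquad(k=1,2),$$
and $v:=0$ on the other patches. Then $v\in V_L$, and $v$ vanishes on all sides except the chosen interface.

The first factor has squared $L_2$ norm $\eqsim h$ and squared $H^1$ seminorm $\eqsim1/h$. So (13) yields
$$|v|_{H^1}^2\lesssim h^{-1}\|g\|^2,\qquad\|[\![v]\!]\|\lesssim(3/4)^p\|g\|,\qquad f(v)\ge\tfrac12\|g\|^2.$$
For $g\ne0$, we obtain from (1) that
$$\|u\|_A^2\ge f(v)^2/\|v\|_A^2\gtrsim h\|g\|^2.$$
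In particular, the linear map $g\mapsto u$ is injective. Let $U$ be its range. Lemma 16, (12) and $\sqrt\gamma\le\gamma$ give the result. $\square$

For the upper bounds, let $v\in V_\ell$ and $z=\sum_Tz_T$ with $z_T\in V_{\ell,T}$. We have $(v,z)_A=\sum_T(R_{\ell,T}v,z_T)_{L_{\ell,T}}$. The Cauchy-Schwarz inequality and Assumption 3 give
$$(v,z)_A^2\lesssim(R_\ell v,v)_A\sum_T\big(\|z_T\|_A^2+h_\ell^{-2}\|z_T\|^2\big).\tag{14}$$

This yields the usual *two-grid criterion*. Suppose that every $v\in V_L$ admits some $z\in v+V_{L-1}$ and a splitting of $z$ for which the sum in (14) is $\lesssim\Theta\|v\|_A^2$. If $P_{L-1}v=0$, then $(v,z)_A=\|v\|_A^2$, and so $(R_Lv,v)_A\ge c\,\Theta^{-1}\|v\|_A^2$. Since $(I-R_L)^{2\nu}\le I-R_L$ and $\|Z_L\|_A\le1$, the two-grid method satisfies
$$q\le\|(I-R_L)^\nu(I-P_{L-1})\|_A^2\le1-c\,\Theta^{-1},\qquad\text{that is,}\qquad\kappa\lesssim\Theta.$$

**Proof of Theorem 5.** Let $z\in V_\ell$ and $ph_\ell\le1$. On each patch with $T=G_k(T_1\times\dots\times T_d)$, let $z_T$ be $(\mathcal E^{T_1}\otimes\dots\otimes\mathcal E^{T_d})z_k$, with the maps from Lemma 11. Let $z_T$ vanish on the other patches.

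The trace of $z_T$ on a side $F$ is zero unless $T\subset\overline F$. In that case, it is obtained by applying the $d-1$ tangential maps to $z|_F$, because $(\mathcal E^{\{0\}}u)(0)=u(0)$. By the mirror symmetry of the maps, this trace does not depend on the patch. It vanishes if $F\subset\partial\Omega$. Hence $z_T\in V_{\ell,T}$ and $z=\sum_Tz_T$, and Lemma 11 gives
$$\sum_T\|z_T\|_{h_\ell}^2\lesssim\frac p{m^2}\|z\|_{h_\ell}^2.\tag{15}$$
Part (a) follows from (15), Lemma 15 (a) and the two-grid criterion.

For (b), take $z=(I-P_{\ell-1})v$. Lemma 15 (b), applied to $z$, gives $\|z\|_{h_\ell}\lesssim\|z\|_A$. Since $(v,z)_A=\|z\|_A^2$, the estimates (14) and (15) show that
$$I-P_{\ell-1}\le\Theta R_\ell\quad\text{on }V_\ell,\qquad\Theta:=Cp/m^2.$$
We conclude with the induction of Braess and Hackbusch [3], cf. also [4]. Put $\bar q:=\Theta/(\Theta+2\nu)$ and assume $W_{\ell-1}\le\bar qI$. The middle factor in (3) is then at most
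$$\bar qI+(1-\bar q)(I-P_{\ell-1})\le\bar q\,(I+2\nu R_\ell).$$
Since $(1-t)^{2\nu}(1+2\nu t)\le1$ on $[0,1]$ and $\|Z_\ell\|_A\le1$, we obtain $W_\ell\le\bar qI$. Thus $\kappa\le1+\Theta/(2\nu)$. $\square$

**Proof of Theorem 7 (a).** For $v\in V_L$, Lemma 15 (a) provides $z\in v+V_{L-1}$ with
$$\|z\|_h+\|z\|_A\lesssim\|v\|_A.\tag{16}$$
Since $m=1$, the splitting $z=\sum_Tz_T$ is unique. On each patch, it is the one from Lemma 11, so $\sum_T\|z_T\|_h^2\lesssim p\|z\|_h^2$. By (1) and the two-grid criterion, it remains to estimate
$$\mathcal J:=p^2h^{-1}\sum_T\|[\![z_T]\!]\|^2.$$

On an interface $F$, only pieces $T\subset\overline F$ have nonzero traces, and $[\![z_F]\!]=[\![z]\!]-\sum_{T\subset\partial F}[\![z_T]\!]$. For $T\subset\partial F$, we bound the jump by the two traces and use $\|B_1\|^2\eqsim h/p$. Let $x$ and $e$ run through the vertices and the edges of $\Omega_k$. We obtain
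$$\mathcal J\lesssim\|z\|_A^2+p\sum_{k,x}z_k(x)^2\qquad(d=2),\tag{17}$$
$$\mathcal J\lesssim\|z\|_A^2+p\sum_{k,e}\|z_k\|_{L_2(e)}^2+h\sum_{k,x}z_k(x)^2\qquad(d=3).$$
We apply Lemma 12 at the vertices and, for $d=3$, also on the slices perpendicular to each edge. This gives $\mathcal J\lesssim p\log p\,\|v\|_A^2$. It settles the case $d=3$, and the case $d=2$ with $p<64$.

Now let $d=2$ and $p\ge64$. For each interior vertex $x$, place the functions $\zeta_k$ from Lemma 14 on the adjacent patches, with $x$ as the origin. This defines $\zeta^x\in V_{L-1}$, which vanishes at all other vertices and satisfies $\|\zeta^x\|_h^2+\|\zeta^x\|_A^2\lesssim1/\log p$. Choose one adjacent patch $k(x)$ and replace $z$ by
$$z-\sum_xz_{k(x)}(x)\,\zeta^x.$$
By Lemma 12 and the bounded overlap, (16) remains true.

Now, at every vertex, $z$ vanishes on at least one adjacent patch. At boundary vertices, this is due to the boundary condition. So each $|z_k(x)|$ is bounded by the sum of the moduli of the jumps at $x$. Along an interface $F$ that ends at $x$, the jump is a polynomial of degree at most $2p$ on an initial segment of length $\eqsim h$. The trace inequality for polynomials gives $[\![z]\!](x)^2\lesssim p^2h^{-1}\|[\![z]\!]\|_{L_2(F)}^2$. Hence $\sum_{k,x}z_k(x)^2\lesssim\|z\|_A^2$, and (17) gives $\mathcal J\lesssim p\|v\|_A^2$. $\square$

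**Proof of Theorem 7 (b).** Again, we may assume that $p$ is large. On the patches around $e$, choose coordinates with $e=\{x_1=x_2=0\}$ and a common $x_3$. Let $\Omega_1$ have the largest grid size among these patches. For $0\ne g\in X_1$, define
$$f(v):=\int_0^1g(x_3)\,v_1(0,0,x_3)\,dx_3.$$
By Lemma 13, $f$ vanishes on $V_{L-1}$ and on all $V_{L,T}$ with $T\ne e$. Let $u$, $\alpha$ and $\beta$ be as in Lemma 16. Since $\|B_1'\|\|B_1\|\eqsim1$, Lemma 13 also gives $\beta\lesssim e^{-cp}\|g\|^2$.

On a patch $\Omega_i$ around $e$, a function $w\in V_{L,e}$ has the form $b_i(x_1)b_i(x_2)a_i(x_3)$. Here, $b_i(x)=(1-x/\eta_i)_+^{p_i}$ and $\|b_i\|^2\eqsim h/p$. If $\Omega_i$ and $\Omega_j$ share an interface at $e$, then (1) gives
$$\|b_i\otimes a_i-b_j\otimes a_j\|^2\lesssim hp^{-2}\|w\|_A^2.\tag{18}$$

The cosine of the $L_2$ angle between $e^{-sx}$ and $e^{-tx}$ is $2\sqrt{st}/(s+t)$. By (9), the cosine of the angle between $b_k$ and $b_l$ is therefore at most $4\sqrt5/9+C/p$. For large $p$, this is bounded away from one. For the pair $(k,l)$, the left-hand side of (18) is thus $\gtrsim(h/p)\|a_k\|^2$, and so $\|a_k\|^2\lesssim p^{-1}\|w\|_A^2$. By (18) and the triangle inequality, this bound passes from patch to patch around $e$, in particular to $a_1$. Hence
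$$\alpha\lesssim p^{-1}\|g\|^2.$$

Finally, let $v_i:=\zeta_i(x_1,x_2)\,(\Pi_ig)(x_3)$ on the patches around $e$, and $v:=0$ elsewhere. This function vanishes on all sides that are not adjacent to $e$. The adjacent sides are interfaces because $e\subset\Omega$, so $v\in V_L$. Lemma 14, (13) and (1) give
$$\|v\|_A^2\lesssim\Big(\frac1{\log p}+p^2(3/4)^{2p}\Big)\|g\|^2\lesssim\frac{\|g\|^2}{\log p},\qquad f(v)\ge\tfrac12\|g\|^2.$$
Therefore $\|u\|_A^2\gtrsim\log p\,\|g\|^2$, and Lemma 16 yields the claim. $\square$

## References

[1] L. Beirão da Veiga, D. Cho, L. F. Pavarino, S. Scacchi, Overlapping Schwarz methods for isogeometric analysis, *SIAM J. Numer. Anal.* 50 (2012), 1394–1416.

[2] P. Borwein, T. Erdélyi, J. Zhang, Müntz systems and orthogonal Müntz–Legendre polynomials, *Trans. Amer. Math. Soc.* 342 (1994), 523–542.

[3] D. Braess, W. Hackbusch, A new convergence proof for the multigrid method including the V-cycle, *SIAM J. Numer. Anal.* 20 (1983), 967–975.

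[4] J. H. Bramble, *Multigrid Methods*, Longman, 1993.

[5] S. C. Brenner, Lower bounds for two-level additive Schwarz preconditioners with small overlap, *SIAM J. Sci. Comput.* 21 (2000), 1657–1669.

[6] S. C. Brenner, Poincaré–Friedrichs inequalities for piecewise $H^1$ functions, *SIAM J. Numer. Anal.* 41 (2003), 306–324.

[7] C. K. Chui, J.-Z. Wang, On compactly supported spline wavelets and a duality principle, *Trans. Amer. Math. Soc.* 330 (1992), 903–915.

[8] M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers, Symbol-based multigrid methods for Galerkin B-spline isogeometric analysis, *SIAM J. Numer. Anal.* 55 (2017), 31–62.

[9] M. Dryja, O. B. Widlund, Domain decomposition algorithms with small overlap, *SIAM J. Sci. Comput.* 15 (1994), 604–620.

[10] C. Hofer, S. Takacs, A parallel multigrid solver for multi-patch Isogeometric Analysis, arXiv:1804.02539.

[11] C. Hofreither, S. Takacs, Robust multigrid for isogeometric analysis based on stable splittings of spline spaces, *SIAM J. Numer. Anal.* 55 (2017), 2004–2024.

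[12] T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs, Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement, *Comput. Methods Appl. Mech. Engrg.* 194 (2005), 4135–4195.

[13] Á. Pé de la Riva, C. Rodrigo, F. J. Gaspar, An efficient multigrid solver for isogeometric analysis, arXiv:1806.05848.

[14] E. Sande, C. Manni, H. Speleers, Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence, *Math. Models Methods Appl. Sci.* 29 (2019); arXiv:1810.13418.

[15] S. Takacs, Robust approximation error estimates and multigrid solvers for isogeometric multi-patch discretizations, *Math. Models Methods Appl. Sci.* 28 (2018); arXiv:1709.05375.

[16] S. Takacs, A quasi-robust discretization error estimate for discontinuous Galerkin Isogeometric Analysis, arXiv:1901.03263.

[17] S. Takacs, Fast multigrid solvers for conforming and non-conforming multi-patch Isogeometric Analysis, arXiv:1902.01818.

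[18] A. Toselli, O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

Numbered statements from [14]–[17] refer to the arXiv versions.
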